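# The Expressive Power of Semidefinite Covering

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the semidefinite covering model of Elad, Kale and Naor, item $i$ carries a positive semidefinite matrix $A_i$, and a set $S$ of items is a cover when $\sum_{i\in S}A_i\succeq B$. Which covering problems can be stated in this way, without auxiliary variables, using matrices of moderate dimension? Undirected $s$–$t$ connectivity on $v$ vertices can be stated in dimension $v$. We prove that the least dimension for directed $s$–$t$ connectivity is $v^{\Theta(\log v)}$, and that reachability in directed hypergraphs needs dimension $2^{\Omega(v^{1/5})}$. Both problems have polynomial-size linear programs once auxiliary variables are allowed. The lower bounds permit arbitrary real entries and assume no margin between covers and non-covers. Bounds of this kind were known for real monotone span programs, and we show that semidefinite covering can be exponentially more concise than that model. Our main tool is a theorem that bounds the dimension of lifted problems, from below and from above, by the growth of Nullstellensatz designs.

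**Keywords and phrases** semidefinite covering, quantum hypergraphs, directed connectivity, span programs, lifting

## 1 Introduction

A covering problem asks for a cheap set of items from a family that is closed under taking supersets. General algorithms for such problems, online or offline, work on a description of the family by constraints. Their reach therefore depends on which families have short descriptions.

Elad, Kale and Naor [6] extended online covering from linear constraints to the constraint $\sum_iA_ix_i\succeq B$, where all matrices are positive semidefinite of dimension $m$. They gave fractional algorithms, with and without box constraints, and a rounding procedure whose loss grows with $\log m$. Their application is quantum hypergraph covering, in which $B=I$ and $0\preceq A_i\preceq I$. Part of their motivation is that semidefinite constraints can express more than linear ones.

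We ask how much more they express about *integer* solutions. Every covering problem is a set cover problem with exponentially many elements, so the question concerns the dimension $m$. The saving can be large: graph Laplacians put online Steiner forest into the model of [6], with $m$ equal to the number of vertices. Is there a choice of matrices that does the same for directed graphs?

Earlier work treats either weaker constraints or programs with auxiliary variables. Kaibel and Weltge [9] prove lower bounds for linear integer programs without auxiliary variables. Closest to our results are the bounds for monotone span programs [10], which over the reals are a special case of semidefinite covering. Robere, Pitassi, Rossman and Cook [17] proved that real monotone span programs need size $v^{\Omega(\log v)}$ for directed connectivity and $2^{v^{\Omega(1)}}$ for hypergraph reachability. Pitassi and Robere [15] extended this to all fields. Jeffery [8] proved a quasi-polynomial bound for an approximate version of monotone span programs, which has a constant margin between accepted and rejected inputs.

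Auxiliary variables are allowed in semidefinite extended formulations [11, 12], and in monotone linear programs and circuits built from them [4, 18]. Such variables make reachability easy to express, so lower bounds for programs that use them cannot answer our question.

### 1.1 Results

We show that directed $s$–$t$ connectivity on $v$ vertices requires dimension $v^{\Omega(\log v)}$, and that $v^{O(\log v)}$ suffices. If an arc may have two tails, the dimension must be $2^{\Omega(v^{1/5})}$ (Section 5). The lower bounds hold for all real $A_i\succeq0$ and all symmetric $B$, with one variable per arc. In particular, they hold for quantum hypergraphs. To our knowledge, no superpolynomial bound was known in this model for a problem with polynomial-size monotone circuits.

Both lower bounds come from a general theorem (Section 3). Take an unsatisfiable system of local Boolean constraints on $k$ variables, and lift it to a covering problem using $\lambda\ge k^{2/\varepsilon}$ copies of each variable. The dimension is large if the system has a Nullstellensatz design of high order whose Fourier coefficients grow at rate at most $\lambda^{1/2-\varepsilon}$. It is small if designs that grow at rate at most $\lambda^{1/2+\varepsilon}$ all have low order (Section 4.1).

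For span programs the growth rate plays no role. We use this difference to obtain a problem on $n$ items that has a semidefinite covering constraint of dimension $O(n)$, with $B$ of rank one, but needs real monotone span programs of dimension $2^{\Omega(n)}$ (Section 4.2). Thus there is no general simulation that would reduce our lower bounds to those of [15, 17].

**Techniques.** The outer argument is Razborov's rank method [16], applied to pattern matrices [19] as in [15, 17]. That method needs an exact algebraic identity, whereas a semidefinite constraint provides only inequalities. We obtain an identity with an error term, which may cancel the main term almost completely.

The new step controls this error without a margin. We regard the violation witnesses as positive vectors of an indefinite quadratic form, and center them by an isometry of that form. This resembles Forster's rescaling in sign-rank lower bounds [7]. Centering handles the constant Fourier coefficient of the error. The matrix hypercontractive inequality of Ben-Aroya, Regev and de Wolf [1] handles the other coefficients.

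## 2 Model and Definitions

All matrices are real. We write $X\bullet Y=\operatorname{tr}(X^TY)$, $\|X\|$ for the operator norm, and $\|X\|_q$ for the $\ell_q$ norm of the singular values. Thus $\|X\|_1=\max_{\|K\|\le1}K\bullet X$.

Expectations are uniform. For functions on a Boolean cube, $\langle f,g\rangle=\mathbb E[fg]$, the characters are $\chi_T(z)=(-1)^{\sum_{j\in T}z_j}$, and $\hat f(T)=\mathbb E[f\chi_T]$. We use the following inequality [1, Theorem 1]. For every matrix-valued function $\rho$ on a Boolean cube and every $0\le\delta\le1$,

$$\sum_R\delta^{|R|}\,\|\hat\rho(R)\|_{1+\delta}^2\le\Big(\mathbb E\,\|\rho\|_{1+\delta}^{1+\delta}\Big)^{2/(1+\delta)}.\tag{1}$$

It is stated in [1] for square matrices and normalized norms. The form above follows by padding with zeros and by homogeneity.

### 2.1 Formulations

A *covering problem* is an upward closed family of subsets of $[n]$, called feasible. We assume that $[n]$ is feasible and $\emptyset$ is not. A *formulation of dimension $m$* consists of symmetric $m\times m$ matrices $A_1,\dots,A_n\succeq0$ and $B$ such that

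$$S\text{ is feasible}\iff A(S):=\sum_{i\in S}A_i\succeq B.$$

We say that the matrices *accept* $S$ if $A(S)\succeq B$, and *reject* it otherwise. The model of [6] also requires $B\succeq0$. All our constructions satisfy this, and none of our lower bounds needs it. If items may be bought repeatedly, a constraint that describes the integer vectors with feasible support is in particular a formulation.

**Set Cover and Span Programs as Special Cases.** Every covering problem has a *set cover formulation*. It is diagonal, with one coordinate for each maximal infeasible set $S$. The entry of $A_i$ at $S$ is $1$ if $i\notin S$ and $0$ otherwise, and $B=I$.

A real *monotone span program* of dimension $m$ consists of subspaces $U_i\subseteq\mathbb R^m$ and a vector $\tau$. It accepts $S$ when $\tau\in\sum_{i\in S}U_i$. Let $A_i$ be any positive semidefinite matrix with range $U_i$. Then $B=\eta\,\tau\tau^T$ gives a formulation for all small enough $\eta>0$.

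For example, let $L_{ab}=(e_a-e_b)(e_a-e_b)^T$. Undirected $s$–$t$ connectivity has the formulation $A_{ab}=L_{ab}$, $B=\eta L_{st}$, of dimension $v$. Adding such a term to $B$ for each new terminal pair gives online Steiner forest.

Linear constraints need exponentially many rows here, by a standard exchange argument. Take $r$ disjoint $s$–$t$ paths of length two. Consider the $2^{r-1}$ infeasible sets that contain one edge of each path and an even number of edges at $s$. Any two of them differ on at least two paths, so their indicator vectors have the same sum as those of two feasible sets. Hence no valid linear inequality rejects both.

Besides the dimension, the bounds of [6] involve a sparsity parameter. For a single constraint it is

$$F^*=\max_{S\text{ infeasible}}\ \min_{V\succeq0:\ (B-A(S))\bullet V>0}\ \frac{\sum_{i\notin S}A_i\bullet V}{(B-A(S))\bullet V}.$$

Unlike the dimension, it cannot be reduced by using matrices that do not commute.

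▶ **Lemma 1.** *Among all formulations of a covering problem, the set cover formulation minimizes $F^*$.*

**Proof.** If $S$ is maximal infeasible, then $A_i\succeq B-A(S)$ for each $i\notin S$. So every formulation has $F^*\ge n-|S|$. In the set cover formulation, the coordinate of $S$ gives a witness $V$ of ratio exactly $n-|S|$ for every subset of $S$. ◀

### 2.2 Lifted Problems and Designs

A *system* $\Phi$ of width $w$ is a finite collection of *tests* $C:\{0,1\}^k\to\{0,1\}$. Each test depends on a set $V_C$ of at most $w$ variables. We say that $z$ violates $C$ if $C(z)=1$, and we require that every $z$ violates some test.

Fix an integer $\lambda$. A *table* is a point $y\in\{0,1\}^{[k]\times[\lambda]}$. A *literal* is a pair $(l,c)\in[\lambda]\times\{0,1\}$, and its value in row $j$ is $y_{j,l}\oplus c$. A *selector* $p$ picks one literal for each row, and $y[p]\in\{0,1\}^k$ is the string of their values.

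The lifted problem has an item $(C,\pi)$ for each test $C$ and each choice $\pi$ of literals for the rows in $V_C$. It also has one extra item $\star$. Define

$$S_p=\{\star\}\cup\{(C,p|_{V_C}):C\in\Phi\},\qquad N_y=\{\star\}\cup\{(C,\pi):C(y[\pi])=0\}.$$

The items of $S_p\setminus N_y$ correspond to the tests violated by $y[p]$. Let $m(\Phi,\lambda)$ be the least dimension of matrices $A_i\succeq0$ and $B=B^T$ that accept every $S_p$ and reject every $N_y$.

A *design of order $d$* is a linear functional $\mathcal L$ on the real functions on $\{0,1\}^k$ such that

$$\mathcal L(1)=1,\qquad\mathcal L(Cq)=0\quad\text{for all }C\in\Phi\text{ and all }q\text{ of degree less than }d.$$

Designs are the usual certificates for Nullstellensatz degree lower bounds; see [2]. We call a design *$M$-bounded* if $|\mathcal L(\chi_T)|\le M^{|T|}$ for all $T$. Let $d(M)$ be the largest order of an $M$-bounded design. Since every $z$ violates a test, $0\le d(M)\le k$.

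Finally, a *transversal* is a set $R\subseteq[k]\times[\lambda]$ with at most one element in each row. Let $\mathcal P_j$ be the span of the functions $\chi_R(y)$ over transversals of size at most $j$. If $f$ has degree at most $j$, then $y\mapsto f(y[p])$ lies in $\mathcal P_j$. We have

$$\dim\mathcal P_{k-d}=\sigma_d\lambda^k,\qquad\text{where }\sigma_d=\sum_{j\ge d}\binom kj\lambda^{-j}.$$

## 3 The General Lower Bound

### 3.1 Intuition

A span program that separates the sets $S_p$ from the sets $N_y$ writes the constant $1$ as a sum over the tests violated by $y[p]$. Each summand, as a function of $y$, comes from a fixed space of dimension $m$. A design shows that this is impossible for small $m$.

For a semidefinite constraint, the constant $1$ is replaced by $\|\beta_y\|^2-\beta_y^TW_p\alpha_y$. Here $\beta_y$ records the demand in the direction of a witness against $N_y$, and $\alpha_y$ records the supply. The contraction $W_p$ certifies that $S_p$ is a cover. We know that $\|\beta_y\|>\|\alpha_y\|$, but the difference may be arbitrarily small.

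We are free to mix demand and supply by any linear map that preserves $\|\beta\|^2-\|\alpha\|^2$. A suitable map makes them almost uncorrelated. A matrix $\beta_y\alpha_y^T$ with few rows also carries little information about the few entries of $y$ that a random selector reads. Together, these facts show that a bounded design hardly sees the second term.

### 3.2 The Bound

▶ **Theorem 2.** *Let $\Phi$ be a system of width $w$ on $k\ge40$ variables. Let $0<\varepsilon\le\frac12$ and $\lambda^\varepsilon\ge k^2$. Then*

$$m(\Phi,\lambda)\ge\tfrac19\,\lambda^{(\varepsilon d-w)/2},\qquad\text{where }d=d(\lambda^{1/2-\varepsilon}).$$

The proof uses three lemmas. Fix matrices of dimension $m$, on $n$ items, that accept all $S_p$ and reject all $N_y$.

▶ **Lemma 3.** *There are vectors $u_y,\beta_y\in\mathbb R^m$ and $\alpha_y\in\mathbb R^{(n+1)m}$, matrices $W_p$ with $\|W_p\|\le1$, and $m\times m$ matrices $Z_{p,C}$, such that for all $p$ and $y$:*

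1. *$\|\beta_y\|^2+\|\alpha_y\|^2=1$ and $\|\beta_y\|>\|\alpha_y\|$;*
2. *$\beta_y-W_p\alpha_y=\sum_CC(y[p])\,Z_{p,C}\,u_y$;*
3. *$\|\mathbb E_y\,\beta_y\alpha_y^T\|_1\le\frac1{10}$.*

**Proof.** On $\mathbb R^m\oplus\mathbb R^{(n+1)m}$ consider the form $Q(\beta,\alpha)=\|\beta\|^2-\|\alpha\|^2$. Write $B=B_+-B_-$ with $B_\pm\succeq0$. For a set $S$ of items define the linear map

$$X_Su=\Big(B_+^{1/2}u\ ;\ B_-^{1/2}u,\ \big(\mathbf 1[i\in S]\,A_i^{1/2}u\big)_{i\in[n]}\Big).$$

Then $Q(X_Su)=u^T(B-A(S))u$. Since $N_y$ is rejected, we can choose $u_y$ with $Q(X_{N_y}u_y)>0$.

Let $G$ be the group of linear maps that preserve $Q$. The function

$$\Psi(g)=\mathbb E_y\ln\|gX_{N_y}u_y\|^2$$

is bounded below on $G$, because $\|g\xi\|^2\ge Q(\xi)$ for all $\xi$. Fix $g\in G$ for which $\Psi(g)$ is within $1/50$ of the infimum, and set

$$\xi_y=(\beta_y,\alpha_y)=gX_{N_y}u_y.$$

Rescaling the vectors $u_y$ only adds a constant to $\Psi$, so we may assume $\|\xi_y\|=1$. This gives the first property.

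For the second, let $\mathcal M_p$ be the subspace of all vectors $X_{S_p}u+\zeta$, where $\zeta$ is supported on the blocks of items outside $S_p$. Since $S_p$ is accepted,

$$Q(X_{S_p}u+\zeta)=u^T(B-A(S_p))u-\|\zeta\|^2\le0.$$

Hence every $(\beta,\alpha)\in g\mathcal M_p$ satisfies $\|\beta\|\le\|\alpha\|$. On this subspace, $\beta$ is therefore a linear function of $\alpha$ of norm at most $1$. Extend this function by zero on the orthogonal complement of its domain, and call it $W_p$.

The vector $X_{N_y\cup S_p}u_y$ lies in $\mathcal M_p$, and

$$X_{N_y}u_y=X_{N_y\cup S_p}u_y-\sum_CC(y[p])\,Y_{p,C}\,u_y,$$

where $Y_{p,C}\,u$ places $A_i^{1/2}u$ in the block of the item $i=(C,p|_{V_C})$. Apply $g$ to both sides, followed by the map $(\beta,\alpha)\mapsto\beta-W_p\alpha$. The first term on the right vanishes, and the second property follows.

For the third, take an $m\times(n+1)m$ matrix $K$ with $\|K\|\le1$, and put

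$$a=K\bullet\mathbb E_y\beta_y\alpha_y^T,\qquad H=\begin{pmatrix}0&K\\K^T&0\end{pmatrix}.$$

The matrix $H$ is symmetric and anticommutes with $\operatorname{diag}(I,-I)$, so $e^{\theta H}\in G$ for all real $\theta$. By the spectral theorem, $\theta\mapsto\ln\|e^{\theta H}\xi_y\|^2$ is the logarithmic moment generating function of a random variable in $[-2,2]$. It vanishes at $0$, has derivative $4\beta_y^TK\alpha_y$ there, and has second derivative at most $4$ everywhere. Thus

$$-\tfrac1{50}\le\Psi(e^{\theta H}g)-\Psi(g)\le4a\theta+2\theta^2.$$

Taking $\theta=-a$ gives $|a|\le1/10$, for every such $K$. ◀

For a design $\mathcal L$, let $\mu=\sum_T\mathcal L(\chi_T)\chi_T$, so that $\mathcal L(f)=\langle\mu,f\rangle$.

▶ **Lemma 4.** *Suppose that $\mathcal L$ is $M$-bounded, that $\delta:=400kM^2/\lambda$ lies in $(0,1]$, and that $m\le e^{1/\delta}$. Then*

$$\big|\,\mathbb E_{p,y}\ \mu(y[p])\,\beta_y^TW_p\alpha_y\,\big|\le\tfrac14.$$

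**Proof.** Put $\rho(y)=\beta_y\alpha_y^T$, so that $\beta_y^TW_p\alpha_y=W_p\bullet\rho(y)$. For fixed $p$ and $T$ we have $\chi_T(y[p])=\pm\chi_R(y)$. Here $R$ is the transversal that $p$ selects in the rows $T$, and the sign does not depend on $y$. As $p$ varies, $R$ is uniform among $\lambda^{|T|}$ transversals. Since $\|W_p\|\le1$, the quantity in the lemma is at most

$$\sum_{R\text{ transversal}}(M/\lambda)^{|R|}\,\|\hat\rho(R)\|_1.$$

By Lemma 3, the term $R=\emptyset$ is at most $1/10$.

Each $\rho(y)$ has rank at most one and norm at most one. Each $\hat\rho(R)$ has $m$ rows, so Hölder's inequality gives $\|\hat\rho(R)\|_1\le m^\delta\|\hat\rho(R)\|_{1+\delta}$. By (1),

$$\sum_R\delta^{|R|}\|\hat\rho(R)\|_1^2\le m^{2\delta}\le e^2.$$

The sum of $x^{|R|}$ over all transversals is $(1+\lambda x)^k$. By Cauchy–Schwarz, the terms with $R\ne\emptyset$ therefore contribute at most

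$$e\left(\Big(1+\frac{M^2}{\delta\lambda}\Big)^k-1\right)^{1/2}\le e\,\big(e^{1/400}-1\big)^{1/2}<0.14.\qquad◀$$

The last lemma is the link between designs and rank used in [15].

▶ **Lemma 5.** *If $\mathcal L$ has order $d$, then for every test $C$ and selector $p$, the function $y\mapsto(\chi_{[k]}\,\mu\,C)(y[p])$ lies in $\mathcal P_{k-d}$.*

**Proof.** The Fourier coefficient of $\chi_{[k]}\mu C$ at $T$ equals $\mathcal L(C\chi_{[k]\setminus T})$. This is zero when $|T|>k-d$. ◀

**Proof of Theorem 2.** We may assume $d\ge1$. Let $M=\lambda^{1/2-\varepsilon}$. Then

$$\delta=\frac{400k}{\lambda^{2\varepsilon}}\le\frac{400}{k\lambda^\varepsilon}<1.$$

Suppose first that $m>e^{1/\delta}$. Since $\lambda^\varepsilon\ge1600$, we have $\lambda^\varepsilon\ge200\ln\lambda^\varepsilon$. Hence $\ln m>\frac k2\ln\lambda^\varepsilon$, and the theorem follows from $d\le k$. From now on we may use Lemma 4.

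Take an $M$-bounded design of order $d$. The design conditions involve only functions of degree less than $d+w$, so we may reset $\mathcal L(\chi_T)=0$ for $|T|\ge d+w$. Then

$$\|\mu\|^2\le\sum_{j<d+w}(kM^2)^j\le(kM^2)^{d+w}.$$

Define the following functions of $y$:

$$h_p(y)=\chi_{[k]}(y[p]),\qquad f_p(y)=h_p(y)\,\mu(y[p])\,\beta_y^T(\beta_y-W_p\alpha_y).$$

By Lemma 3,

$$f_p(y)=\sum_C(\chi_{[k]}\mu C)(y[p])\cdot\beta_y^TZ_{p,C}\,u_y.$$

The first factor of each term lies in $\mathcal P_{k-d}$, by Lemma 5. The second lies in the span of the $m^2$ functions $y\mapsto(\beta_y)_a(u_y)_b$. So all the $f_p$ lie in one space of dimension at most $m^2\sigma_d\lambda^k$. Let $\Pi$ be the orthogonal projection onto it. Up to sign, $h_p$ is uniform among $\lambda^k$ orthonormal characters, and hence

$$\mathbb E_p\|\Pi h_p\|^2\le m^2\sigma_d.$$

For fixed $y$, the string $y[p]$ is uniform, so $\mathbb E_p\,\mu(y[p])=1$. Lemmas 3 and 4 give

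$$\mathbb E_p\langle f_p,h_p\rangle=\mathbb E_y\|\beta_y\|^2-\mathbb E_{p,y}\,\mu(y[p])\,\beta_y^TW_p\alpha_y\ge\tfrac12-\tfrac14=\tfrac14.$$

On the other hand, $|\beta_y^T(\beta_y-W_p\alpha_y)|\le\frac32$, so $\langle f_p,h_p\rangle\le\frac32\|\mu\|\,\|\Pi h_p\|$. Averaging over $p$ and squaring yields $36\,m^2\sigma_d\|\mu\|^2\ge1$.

Finally, $\sigma_d\le2(k/\lambda)^d$, so

$$1\le72\,m^2\Big(\frac{k^2M^2}{\lambda}\Big)^d(kM^2)^w\le72\,m^2\lambda^{-\varepsilon d+w}.\qquad◀$$

## 4 Constructions

### 4.1 A Converse

The exponent $1/2$ in the growth rate of Theorem 2 also appears in an upper bound. A semidefinite constraint can detect that a design grows faster than this.

▶ **Theorem 6.** *Under the assumptions of Theorem 2 on $\Phi$, $\varepsilon$ and $\lambda$,*

$$m(\Phi,\lambda)\le\lambda^{2(d+w)},\qquad\text{where }d=d(\lambda^{1/2+\varepsilon}).$$

*This is achieved with $B\succeq0$ of rank one.*

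**Proof.** Let $M=\lambda^{1/2+\varepsilon}$. We work in the space $\mathcal P_{d+w}$, with one coordinate $u_R$ for each character $\chi_R$. Its dimension is at most $(1+k\lambda)^{d+w}\le\lambda^{2(d+w)}$.

For an item $i=(C,\pi)$, let $U_i$ be spanned by the functions $y\mapsto(Cq)(y[p])$, where $p$ extends $\pi$ and $\deg q\le d$. Let $A_i$ be $\gamma$ times the orthogonal projection onto $U_i$, where $\gamma$ is chosen below. Define $A_\star$ and $B$ by

$$u^TA_\star u=\sum_R(2k\lambda)^{-|R|}u_R^2,\qquad u^TBu=2u_\emptyset^2.$$

To reject $N_y$, take $u_R=\chi_R(y)$. Then $\langle u,f\rangle=f(y)$ for all $f\in\mathcal P_{d+w}$, so $u\perp U_i$ for every $i\in N_y\setminus\{\star\}$. Hence

$$u^TA(N_y)u\le\big(1+\tfrac1{2k}\big)^k<2=u^TBu.$$

To accept $S_p$, let $u\ne0$ be orthogonal to $U_i$ for all $i\in S_p\setminus\{\star\}$. We claim that $u^T(A_\star-B)u>0$. This is clear if $u_\emptyset=0$, so assume $u_\emptyset=1$. Set $\mathcal L(\chi_T)=\langle u,\chi_T(\,\cdot\,[p])\rangle$ for $|T|\le d+w$, and $\mathcal L(\chi_T)=0$ for larger $T$. This is a design of order $d+1$, so it is not $M$-bounded. Thus $|u_R|>M^{|R|}$ for some $R\ne\emptyset$. Since $M^2\ge2k\lambda$, we get $u^TA_\star u>2$, as claimed.

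By Finsler's lemma, a symmetric matrix that is positive definite on the kernel of a matrix $P\succeq0$ becomes positive definite when a large multiple of $P$ is added. There are finitely many selectors, so one large $\gamma$ makes the matrices accept every $S_p$. ◀

For fixed $w$ and $\varepsilon$, Theorems 2 and 6 determine $\log m(\Phi,\lambda)$ up to a constant factor whenever the two orders $d(\lambda^{1/2\pm\varepsilon})$ are large and within a constant factor of each other.

### 4.2 A Separation from Span Programs

▶ **Theorem 7.** *For infinitely many $n$ there is a covering problem on $n$ items such that:*

- *it has a formulation of dimension $O(n)$, with $B\succeq0$ of rank one;*
- *every real monotone span program for it has dimension $2^{\Omega(n)}$.*

We need two known results. The first is a form of the lifting theorem of [15], whose proof is short in our notation. It places no bound on the growth of the design.

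▶ **Lemma 8.** *If $\Phi$ has a design of order $d$, then a real monotone span program that accepts all $S_p$ and rejects all $N_y$ has dimension $m\ge1/\sigma_d$.*

**Proof.** Choose $u_y$ orthogonal to $U_i$ for all $i\in N_y$, with $\tau^Tu_y=1$. Write $\tau$ as a sum of vectors from the spaces $U_i$, $i\in S_p$, and let $a_{p,C}$ be the summand belonging to the test $C$. Then

$$1=\sum_CC(y[p])\,a_{p,C}^Tu_y.$$

By Lemma 5, the functions $y\mapsto(\chi_{[k]}\mu)(y[p])$ lie in a space of dimension at most $m\sigma_d\lambda^k$. Each of them equals $\chi_{[k]}(y[p])$ plus terms of lower degree, so they span at least $\lambda^k$ dimensions. ◀

The second result concerns the functional pigeonhole formula of a bipartite graph. This formula has a variable for each edge. It says that each left vertex (pigeon) has exactly one chosen edge and each right vertex (hole) has at most one. Suppose that the left degree is at most $\Delta$, and that every set of $i\le i_0$ pigeons has at least $\beta i$ holes adjacent to exactly one of its members. Then every polynomial calculus refutation has degree greater than $\beta i_0/(2\Delta)$ [13, Theorem 4.9].

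**Proof of Theorem 7.** Let $\kappa$ be a large even constant, let $\lambda=\kappa^2/4$, and let $r\to\infty$. Take $r$ holes and $\kappa r$ pigeons. Join each pigeon to ten independent uniform holes, and merge parallel edges.

The system $\Phi$ has a variable $z_e$ for each edge and a variable $z_b$ for each hole, so $k\le11\kappa r$. Its tests are violated when the following equations fail:

$$\sum_{e\ni a}z_e=1\quad\text{for each pigeon }a,\qquad\sum_{e\ni b}z_e=z_b\quad\text{for each hole }b.$$

*The graph.* The probability that some $i$ pigeons have at most $6i$ neighbors is at most

$$\binom{\kappa r}{i}\binom r{6i}\Big(\frac{6i}r\Big)^{10i}\le\big(e^7\,6^4\,\kappa\,(i/r)^3\big)^i.$$

This is at most $4^{-i}$ for $i\le i_0=c_0\kappa^{-1/3}r$, where $c_0>0$ is an absolute constant. So with probability at least $2/3$, every set of $i\le i_0$ pigeons has more than $6i$ neighbors. As it has at most $10i$ edges, at least $2i$ of these neighbors are adjacent to just one member.

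Moreover, $\mathbb E(2\lambda)^{\deg b}\le e^{20\kappa\lambda}$ for each hole $b$, so the expected number of items is $O(r)$. By Markov's inequality, we can fix an expanding graph for which $n=\Theta(r)$. This also forces $w=O(\log r)$.

*Span programs.* We claim that $\Phi$ has a design of order $d=\lceil i_0/20\rceil$. Otherwise, linear duality gives $1=\sum_CCq_C$ on the cube, with $\deg q_C<d$. This becomes a formal polynomial identity of degree at most $d+w$ after adding multiples of the polynomials $z_j^2-z_j$.

Substitute $z_b=\sum_{e\ni b}z_e$ for every hole. Each test, and each $z_j^2-z_j$, becomes a polynomial of degree $O(w)$ in the at most $w$ edges at a single vertex. It vanishes on all Boolean points that satisfy the pigeonhole clauses of that vertex. It is therefore derivable from those clauses and the Boolean axioms in degree $O(w)$. We obtain a refutation of degree $d+O(\log r)$, whereas [13] requires degree greater than $i_0/10$. This proves the claim.

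Now $k/d\le220\kappa^{4/3}/c_0$, so $\lambda\ge2ek/d$ if $\kappa$ is large enough. Then $\sigma_d\le\sum_{j\ge d}(ek/j\lambda)^j\le2^{1-d}$. By Lemma 8, separating the sets $S_p$ from the sets $N_y$ takes a span program of dimension $2^{\Omega(n)}$.

*The formulation.* Use coordinates $u_0$ and $u_{j,l}$, so the dimension is $1+k\lambda=O(n)$. Given a literal $(l,c)$ for row $j$, let $\tilde u_j$ denote $u_{j,l}$ if $c=0$, and $u_0-u_{j,l}$ if $c=1$. Give the items of pigeon $a$ and hole $b$, respectively, the quadratic forms

$$\kappa\Big(u_0-\sum_{e\ni a}\tilde u_e\Big)^2\qquad\text{and}\qquad\Big(\sum_{e\ni b}\tilde u_e-\tilde u_b\Big)^2,$$

where each item uses its own literals. Set

$$u^TA_\star u=\sum_{b,l}\big(u_{b,l}^2+(u_0-u_{b,l})^2\big),\qquad u^TBu=\frac{\kappa^2r}3\,u_0^2.$$

At $u=(1,y)$, the only item of $N_y$ that contributes is $\star$. It contributes $\lambda r<\kappa^2r/3$, so $N_y$ is rejected.

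For the literals of any selector $p$,

$$\kappa r\,u_0=\sum_a\Big(u_0-\sum_{e\ni a}\tilde u_e\Big)+\sum_b\Big(\sum_{e\ni b}\tilde u_e-\tilde u_b\Big)+\sum_b\tilde u_b.$$

Cauchy–Schwarz, with weight $\kappa$ on the pigeon terms, gives $(\kappa ru_0)^2\le3r\cdot u^TA(S_p)u$. So $S_p$ is accepted. The family of all accepted sets is the required covering problem. ◀

## 5 An Application – Directed Reachability

Fix $v$ vertices, two of which are $s$ and $t$. In *directed connectivity*, the items are all possible arcs, and a set is feasible if it contains a path from $s$ to $t$.

In *hypergraph reachability*, the items are all hyperarcs with one head and at most two tails. The vertex $s$ is reached at the start. The head of a chosen hyperarc is reached once all its tails are, and a set is feasible if it reaches $t$.

▶ **Theorem 9.**

- *The least dimension of a formulation of directed connectivity is $v^{\Theta(\log v)}$. The upper bound holds with $B\succeq0$.*
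- *Every formulation of hypergraph reachability has dimension $2^{\Omega(v^{1/5})}$.*

Let $\Gamma$ be an acyclic digraph on $[k]$ with in-degree at most two and a marked node $j_0$. Its *pebbling system* has width at most three, and consists of the tests

$$C_0=z_{j_0},\qquad C_j=(1-z_j)\prod_{i\to j}z_i\quad(j\in[k]).$$

In the reversible pebble game, a pebble may be placed on a node, or removed from it, whenever all its predecessors carry pebbles. Let $\nu$ be the least number of pebbles needed to put a pebble on $j_0$, starting from the empty configuration. The following design is known [2, 5]. What matters here is that it is bounded.

▶ **Lemma 10.** *The pebbling system satisfies $d(3)\ge\nu-3$.*

**Proof.** Write $z^S=\prod_{j\in S}z_j$. Let $\mathcal L(z^S)=1$ if the configuration $S$ can be reached using fewer than $\nu$ pebbles, and let $\mathcal L(z^S)=0$ otherwise. Then $\mathcal L(1)=1$ and $\mathcal L(C_0z^S)=0$ for all $S$.

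Let $|S|<\nu-3$, and let $S'$ consist of $S$ and the predecessors of $j$. Then $C_jz^S=z^{S'}-z^{S'\cup\{j\}}$. These two configurations have fewer than $\nu$ pebbles, and they are equal or one move apart. Hence $\mathcal L(C_jz^S)=0$.

Finally, $\chi_T=\sum_{S\subseteq T}(-2)^{|S|}z^S$, so $|\mathcal L(\chi_T)|\le3^{|T|}$. ◀

**Proof of Theorem 9.** Let $k$ be the largest integer with $18k^5+2\le v$; we may assume $k\ge40$. Put $\lambda=9k^4$, and define $\varepsilon$ by $\lambda^\varepsilon=k^2$. Then $\lambda^{1/2-\varepsilon}=3$. For the pebbling system $\Phi$ of $\Gamma$, Theorem 2 and Lemma 10 give

$$m(\Phi,\lambda)\ge\tfrac19\,k^{\nu-3}\lambda^{-3/2}=k^{\nu-9}/243.\tag{2}$$

We embed the lifted problem into reachability. Use the vertices $s$ and $t$, and a vertex $(j,\ell)$ for each node $j$ and literal $\ell$. This makes $2k\lambda+2\le v$ vertices. The items become distinct hyperarcs as follows:

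- The item $(C_j,\pi)$ has head $(j,\pi_j)$ and tails $(i,\pi_i)$ for $i\to j$. If $j$ has no predecessor, its only tail is $s$.
- The item $(C_0,\pi)$ is the arc from $(j_0,\pi_{j_0})$ to $t$.

The hyperarcs of $S_p$ reach every $(j,p_j)$, in topological order, and then reach $t$. The hyperarcs of $N_y$ reach only $s$ and vertices $(j,\ell)$ for which $\ell$ has value $1$ in row $j$ of $y$. So any formulation of reachability, together with $A_\star=0$, accepts all $S_p$ and rejects all $N_y$. Its dimension is bounded below by (2).

If $\Gamma$ is a path with its last node marked, all the hyperarcs are ordinary arcs. With $\nu$ pebbles, the reversible game on a path cannot get past node $2^\nu-1$ [3]. Hence $\nu>\log_2k$, and (2) is $v^{\Omega(\log v)}$.

For hypergraphs we use the graphs of Paul, Tarjan and Celoni [14]. They have in-degree at most two, and some node requires $\Omega(k/\log k)$ pebbles even if pebbles may be removed freely. Then (2) is $2^{\Omega(k)}=2^{\Omega(v^{1/5})}$.

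The upper bound is the standard one. Guessing the midpoint of a path recursively gives a monotone formula for directed connectivity with at most $(2v)^{\lceil\log_2v\rceil}$ leaves. Replace conjunctions by series composition and disjunctions by parallel composition. This produces an undirected two-terminal network on $v^{O(\log v)}$ vertices, whose edges are labeled by arcs. A set of arcs is feasible exactly when the edges with these labels connect the terminals. Let $A_i$ be the Laplacian of the edges labeled $i$, and choose $B$ as in Section 2.1. ◀

With auxiliary variables, both problems have polynomial-size linear descriptions, as do all functions with small monotone circuits [4]. Explicitly, take $r_{c,i},g_{e,i}\in[0,1]$ for vertices $c$, hyperarcs $e$ and rounds $i\le v$. Require $r_{c,0}=\mathbf 1[c=s]$, $r_{t,v}=1$, and

$$g_{e,i}\le x_e,\qquad g_{e,i}\le r_{a,i-1}\ \text{ for each tail }a\text{ of }e,\qquad r_{c,i}\le r_{c,i-1}+\sum_{e\text{ with head }c}g_{e,i}.$$

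For a 0/1 vector $x$, these constraints are solvable exactly when $x$ reaches $t$. By Theorem 9, no semidefinite covering constraint of polynomial dimension can replace them, even if it only has to be correct on 0/1 points.
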